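\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\title{Local Aggregation and Euclidean Geometry in Preference Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\aggr{\mathrm{aggr}}
\def\SUM{\textsc{Sum}}
\def\POA{\textsc{PoA}}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
In a preference game with local aggregation, an agent sees only one opinion that summarizes the opinions of her neighbors. We ask whether the summary can be chosen so that equilibria remain nearly optimal for the true social cost. We consider symmetric networks, opinions in a finite-dimensional normed space, and squared-norm costs. With full information, the price of anarchy is at most $9/8$ for every smooth norm. With local aggregation, it is governed by the Banach--Mazur distance $D$ of the norm from a Euclidean one. The best price of anarchy of an anonymous, unanimous and translation-equivariant aggregation function, in the worst case over networks and self-confidence levels, lies between $D^{1/3}/5$ and $9D^2/8$. (The upper bound uses a tie-breaking rule if the norm is not strictly convex.) No continuity or linearity is assumed: we prove that every such function with bounded price of anarchy is an M-estimator with an odd bi-Lipschitz score. For smooth norms, the value $9/8$ is attained only by the mean in a Euclidean space. Outside normed spaces, the Fr\'echet mean has price of anarchy at most $4$ for the squared distance of every Hadamard space.
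\end{abstract}

\section{Introduction}
\label{sec:intro}

Opinion formation games describe agents who balance a private opinion against the opinions of their social neighbors \cite{FJ90,BKO15}. There are $n$ agents and a strategy space $Z$ with a dissimilarity function $d$. Agent $i$ has a preferred strategy $s_i$ and gives weight $w_{ij}$ to agent $j$. If the self-confidence of the agents is $\alpha\in(0,1)$, her cost in a state $\vec z\in Z^n$ is
\[
 \bar c_i(\vec z)=\alpha\, d(s_i,z_i)+(1-\alpha)\sum_j w_{ij}\,d(z_i,z_j)\,.
\]
Selfish behavior costs little in these games when the weights are symmetric. Bindel, Kleinberg and Oren \cite{BKO15} proved that the price of anarchy is $9/8$ for quadratic costs on the line. Bounds of this kind extend to other convex costs \cite{BGM13} and to multidimensional opinions \cite{BHJ25}.

\medskip\noindent{\bf Motivation.}
These bounds assume that an agent knows the opinion of every neighbor. Fanelli and Fotakis \cite{FF20} introduced \emph{preference games with local aggregation}, where she is shown a single representative opinion, computed for instance by a platform. Their guiding question is how much this loss of information affects the equilibria. They allow general dissimilarities and general aggregation functions, and single out the sensitivity of the aggregation function, its \emph{stretch}, as a key parameter.

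Their price of anarchy bounds require $\alpha>1/2$ and concern the costs that agents perceive through the aggregate. Since that objective changes with the aggregation function, it does not compare one function with another, or with full information. We measure every outcome by the original costs $\bar c_i$ and treat the aggregation function as a design choice. The question then becomes: \emph{on which opinion spaces can a neighborhood be summarized by one opinion without destroying efficiency?}

For the squared Euclidean distance, the mean determines the best response, so nothing is lost. For other norms, the designer has a vast supply of nonlinear rules, and one might hope that some rule adapted to the norm loses only a constant factor. We show that, under natural symmetry requirements, this is false.

\medskip\noindent{\bf The Model.}
Strategies and preferred strategies lie in a normed space $X=(\reals^m,\|\cdot\|)$, and $d(x,y)=\|x-y\|^2$. This is a $2$-approximate metric in the sense of \cite{FF20}. The weights are \emph{fully symmetric}: $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$ and $\sum_jw_{ij}=1$. Agent $i$ is shown the point $a_i=\aggr(\sum_jw_{ij}\delta_{z_j})\in X$, where $\delta_x$ is the unit mass at $x$, and she minimizes
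\[
 c_i(\vec z)=\alpha\, d(s_i,z_i)+(1-\alpha)\,d(z_i,a_i)\,.
\]
Thus $\aggr$ is anonymous. It depends only on the weighted distribution of the neighbors' opinions, and not on their names or on $\alpha$. We call it \emph{admissible} if it is also unanimous and commutes with translations. It need not be continuous, or even measurable. We write $\POA(\aggr)$ for the worst ratio between the \emph{social cost} $\SUM=\sum_i\bar c_i$ at an equilibrium and its minimum, over all networks, preferred strategies and $\alpha$. If the norm is not strictly convex, ties between best responses are broken as in Section~\ref{sec:model}. Our lower bounds do not depend on this convention.

\medskip\noindent{\bf Contribution.}
Let $D(X)$ be the least $D$ such that $|x|\le\|x\|\le D|x|$ for all $x$, for some Euclidean norm $|\cdot|$. Our main result (Theorem~\ref{thm:main}, together with the easy Proposition~\ref{prop:upper}) is
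\begin{equation}\label{eq:main}
 \tfrac15\,D(X)^{1/3}\ \le\ \inf_{\aggr\text{ admissible}}\POA(\aggr)\ \le\ \tfrac98\,D(X)^2\,.
\end{equation}
So a family of norms has admissible aggregation functions with uniformly bounded price of anarchy if and only if its members are Euclidean up to a common constant factor. For example, on $\ell_p^m$ with fixed $1<p<\infty$ and $p\ne2$, every admissible function has price of anarchy $m^{\Omega(1)}$, while the price of anarchy with full information is at most $9/8$.

The proof rests on a structure theorem (Theorem~\ref{thm:structure}, Section~\ref{sec:structure}). If $\aggr$ is admissible and $\POA(\aggr)\le K$, then $\aggr(\mu)$ is the unique solution $a$ of $\int\psi(x-a)\,d\mu(x)=0$ for an odd bi-Lipschitz map $\psi$. That is, $\aggr$ is an M-estimator with score $\psi$ \cite{Hub64}. On the line this condition is also sufficient, which classifies the admissible functions with bounded price of anarchy (Proposition~\ref{prop:line}). The theorem also bounds the stretch by $4K$. Small stretch is therefore necessary for efficiency. By \eqref{eq:main} it is not sufficient, since the mean has stretch $1$ in every norm.

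The argument has three steps. First, duality turns efficiency on all networks into a certificate consisting of antisymmetric transfers along edges. As $\alpha\to0$, the certificates converge to a function $B(h,v)$ of two vectors, with a monotonicity property in each. Second, because an aggregate has only $m$ coordinates, $B$ has rank $m$ and factors as $\ip{J(h)}{\psi(v)}$. Third, the two monotonicity properties force $X$ to have type $2$ and cotype $2$, and Kwapie\'n's theorem applies.

Section~\ref{sec:lower} contains two further lower bounds for admissible functions. For a smooth norm, the full-information value $9/8$ is attained only if the norm is exactly Euclidean and $\aggr$ is the mean (Theorem~\ref{thm:exact}). For $d(x,y)=\|x-y\|^p$ with $p>1$ and $p\ne2$, the price of anarchy is infinite, even on the line (Proposition~\ref{prop:powers}).

In Section~\ref{sec:frechet} we turn to the two functions proposed in \cite{FF20}. The Fr\'echet median has infinite price of anarchy on the line, and so does the Fr\'echet mean on the plane $\ell_p^2$ for $1<p<\infty$, $p\neq2$. On the other hand, the Fr\'echet mean has price of anarchy at most $4$ for the squared distance of every Hadamard space, including metric trees and hyperbolic spaces (Theorem~\ref{thm:hadamard}).

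The lower bound in \eqref{eq:main} concerns small $\alpha$, and its proof gives no bound on the size of the bad network. The right exponent in \eqref{eq:main} remains open. So does the power of aggregation functions that depend on $\alpha$, are not anonymous, or do not commute with translations.

\medskip\noindent{\bf Other Related Work.}
The efficiency bounds of \cite{BKO15,BGM13,BHJ25}, and those for discrete preference games \cite{CKO18}, assume full information. Our full-information bound is a variant of these results, included for comparison. Limited information has also been modeled by sampling neighbors \cite{FPS16,FKKS18}, and \cite{EFHS19} studies agents who react to the average opinion of the whole society. To our knowledge, no lower bound on the true social cost against all admissible aggregation functions was known.

Duality is a standard tool for the price of anarchy \cite{NR10,Bil18}. Here we use it to extract the structure of an unknown rule. Our rank argument uses Hampel's influence function \cite{Ham74} and resembles Osband's principle in the theory of elicitation \cite{FZ16}. The social cost is the left-hand side of the metric Markov cotype inequality \cite{Bal92,MN13}, and unanimous anonymous functions of bounded stretch are the $W_1$ barycenter maps of \cite{MN13}. That inequality bounds the cost of some state by a random walk average, whereas we compare every equilibrium with the optimum.

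\section{Notation, Definitions and Preliminaries}
\label{sec:model}

We write $X^*$ for the dual of $X$ and $\ip{\cdot}{\cdot}$ for the pairing of $X^*$ with $X$. The norm is \emph{smooth} if it is differentiable away from $0$. All weights are rational. This only strengthens the lower bounds, and the upper bounds do not use it. Accordingly, a \emph{random vector} always takes finitely many values, with rational probabilities.

\medskip\noindent{\bf Aggregation Functions.}
We write $\aggr(V)$ for the value of $\aggr$ at the distribution of a random vector $V$ in $X$. The function is admissible if $\aggr(x)=x$ and $\aggr(V+x)=\aggr(V)+x$ for all constant $x\in X$. A function $f$ on $X$ is \emph{balanced} if $\E f(V-\aggr(V))=0$ for all $V$.

\medskip\noindent{\bf Equilibria and Price of Anarchy.}
By the triangle inequality, $\alpha s_i+(1-\alpha)a_i$ is a best response of agent $i$. It is the only one if the norm is strictly convex. Otherwise, we break ties in its favor. So an \emph{equilibrium} is a state $\vec e$ with
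\begin{equation}\label{eq:equilibrium}
 e_i=\alpha s_i+(1-\alpha)\,\aggr\Big(\sum\nolimits_jw_{ij}\delta_{e_j}\Big)\qquad\text{for all }i\,.
\end{equation}
Every such state is a pure Nash equilibrium for the costs $c_i$.

Let $\POA_\alpha(\aggr)$ be the least $K\ge1$ such that $\SUM(\vec e)\le K\,\SUM(\vec z)$ for all equilibria $\vec e$ and all states $\vec z$ of all games with self-confidence $\alpha$, or $\infty$ if there is no such $K$. Then $\POA(\aggr)=\sup_\alpha\POA_\alpha(\aggr)$. For $K<\infty$, we call $\aggr$ \emph{$K$-efficient} if it is admissible and $\POA_\alpha(\aggr)\le K$ for a sequence of values of $\alpha$ tending to $0$.

\medskip\noindent{\bf Stretch, Type and Cotype.}
The \emph{stretch} of $\aggr$ is the least $\tau$ with $\|\aggr(V)-\aggr(V')\|\le\tau\,\E\|V-V'\|$ for all jointly distributed $V,V'$. This is a worst-case version of the parameter of \cite{FF20}, taken with respect to the norm.

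Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs. The \emph{type $2$} and \emph{cotype $2$} constants $T_2(X)$ and $C_2(X)$ are the least numbers such that, for every finite sequence $(x_k)$ in $X$,
\[
 C_2(X)^{-2}\sum_k\|x_k\|^2\ \le\ \E\Big\|\sum_k\sigma_kx_k\Big\|^2\ \le\ T_2(X)^2\sum_k\|x_k\|^2\,.
\]
Kwapie\'n's theorem \cite{Kwa72} (see also \cite[Section~7.4]{AK06}) states that
\begin{equation}\label{eq:kwapien}
 D(X)\le T_2(X)\,C_2(X)\,.
\end{equation}

We also use the following classical facts. Commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point (Markov--Kakutani). A continuous injection $\reals^m\to\reals^m$ has open image (invariance of domain). Locally Lipschitz maps between finite-dimensional spaces are differentiable almost everywhere (Rademacher). So is the gradient of a differentiable convex function (Alexandrov).

\section{Upper Bounds on the Price of Anarchy}
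\label{sec:upper}

We first record the two benchmarks. Both use the inequality
\begin{equation}\label{eq:98}
 (P+Q)(4P+Q)\le\tfrac98(2P+Q)^2\,,
\end{equation}
which is equivalent to $(2P-Q)^2\ge0$.

\begin{lemma}\label{lem:potential}
Let $P,Q\ge0$ be functions on $X^n$ with convex square roots. If $\vec e$ minimizes $2P+Q$, then $(P+Q)(\vec e)\le\frac98(P+Q)(\vec z)$ for every $\vec z$.
\end{lemma}
\begin{proof}
Let $p,q$ be the square roots of $P,Q$ at $\vec e$, and let $p',q'$ be those at $\vec z$. Comparing $\vec e$ with $(1-t)\vec e+t\vec z$ gives $2p^2+q^2\le2((1-t)p+tp')^2+((1-t)q+tq')^2$ for $t\in[0,1]$. Differentiating at $t=0$ and applying the Cauchy--Schwarz inequality, we obtain
\[
 (2p^2+q^2)^2\le(2pp'+qq')^2\le(4p^2+q^2)(p'^2+q'^2)\,.
\]
The claim follows from \eqref{eq:98}.
\end{proof}

\begin{proposition}\label{prop:upper}
For every smooth norm, the game with costs $\bar c_i$ has price of anarchy at most $9/8$. For every norm, the mean $\aggr(V)=\E V$ has $\POA(\aggr)\le\frac98D(X)^2$.
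\end{proposition}
\begin{proof}
Let $P=\alpha\sum_i\|z_i-s_i\|^2$ and $Q=(1-\alpha)\sum_{i,j}w_{ij}\|z_i-z_j\|^2$, so that $\SUM=P+Q$. The function $P+Q/2$ is a convex exact potential for the costs $\bar c_i$. For a smooth norm it is differentiable, so every pure Nash equilibrium minimizes it, and Lemma~\ref{lem:potential} applies.

For the mean, \eqref{eq:equilibrium} is the equilibrium condition of the full-information game for any Euclidean norm $|\cdot|$. We apply the first claim to a Euclidean norm with $|x|\le\|x\|\le D(X)|x|$.
\end{proof}

\section{Structure of Efficient Aggregation Functions}
\label{sec:structure}

Throughout this section, $\aggr$ is $K$-efficient. We put $\eps=\sqrt{\alpha/(1-\alpha)}$, where $\alpha\le1/2$ ranges over a sequence tending to $0$ with $\POA_\alpha(\aggr)\le K$. The first lemma replaces the condition on all networks by a condition on single neighborhoods. In it, $h$ is the scaled difference between an agent's strategies in an equilibrium and in a comparison state, and $v,u$ are the increments of these two states along an edge.

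\begin{lemma}\label{lem:flux}
For each such $\eps$ there is a function $F_\eps:X^3\to\reals$ with
\begin{equation}\label{eq:anti}
 F_\eps(h,v,u)=-F_\eps(h+\eps(v-u),-v,-u)
\end{equation}
such that, for every $h\in X$ and every random pair $(V,U)$, with $\rho=\aggr(V)/\eps$,
\begin{equation}\label{eq:star}
 \E F_\eps(h,V,U)\ \ge\ \eps\Big(\|\rho\|^2+\E\|V\|^2-K\|\rho-h\|^2-K\,\E\|U\|^2\Big)\,.
\end{equation}
\end{lemma}
\begin{proof}
A \emph{label} is a pair $\ell=(e,z)\in X^2$. A \emph{star} $\omega=(\ell,\pi)$ consists of a label $\ell=(e,z)$ and the distribution $\pi$ of a random label $(e',z')$. The preferred strategy that makes $e$ satisfy \eqref{eq:equilibrium} against $e'$ is $s(\omega)=e-(\aggr(e')-e)/\eps^2$. We define
\[
 G(\omega)=\eps^2\|e-s(\omega)\|^2+\E\|e'-e\|^2-K\Big(\eps^2\|z-s(\omega)\|^2+\E\|z'-z\|^2\Big)\,.
\]
Let $\mathcal A$ be the vector space of finitely supported antisymmetric real functions on pairs of labels. Let $[\ell,\ell']\in\mathcal A$ be the indicator of $(\ell,\ell')$ minus that of $(\ell',\ell)$, and let $\partial\omega=\sum_{\ell'}\pi(\ell')[\ell,\ell']$. We claim that, for finitely many stars $\omega_k=(\ell_k,\pi_k)$ and numbers $\lambda_k\ge0$,
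\begin{equation}\label{eq:closed}
 \sum_k\lambda_k\,\partial\omega_k=0\quad\Longrightarrow\quad\sum_k\lambda_kG(\omega_k)\le0\,.
\end{equation}

The vectors $\lambda\ge0$ satisfying the hypothesis form a rational polyhedral cone, so we may assume that the $\lambda_k$ are positive integers. The hypothesis says that $M(\ell,\ell')=\sum_{k:\,\ell_k=\ell}\lambda_k\pi_k(\ell')$ is symmetric. We take two groups of agents. Each contains $\lambda_k$ agents of kind $k$, who have label $\ell_k$ and preferred strategy $s(\omega_k)$. Weights within a group are $0$. Agents of kinds $k$ and $k'$ in different groups are joined with weight
\[
 \pi_k(\ell_{k'})\,\pi_{k'}(\ell_k)\,/\,M(\ell_k,\ell_{k'})\,,
\]
where $0/0=0$. These weights are symmetric. Since $M$ is symmetric, an agent of kind $k$ gives total weight $\pi_k(\ell')$ to the agents with label $\ell'$. Hence the weights are fully symmetric, and the first coordinates of the labels form an equilibrium $\vec e$. The second coordinates form a state $\vec z$, and $2(1-\alpha)\sum_k\lambda_kG(\omega_k)=\SUM(\vec e)-K\,\SUM(\vec z)\le0$. This proves \eqref{eq:closed}.

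For $f\in\mathcal A$, let $p(f)$ be the infimum of $-\sum_k\lambda_kG(\omega_k)$ over all representations $f=\sum_k\lambda_k\partial\omega_k$ with $\lambda_k\ge0$. Representations exist because $[\ell,\ell']=\partial(\ell,\delta_{\ell'})$. Adding a fixed representation of $-f$ and using \eqref{eq:closed} shows that $p(f)>-\infty$. So $p$ is finite and sublinear, and the Hahn--Banach theorem gives a linear functional $\Lambda\le p$. The function $\Psi(\ell,\ell')=-\Lambda([\ell,\ell'])$ is antisymmetric and satisfies
\begin{equation}\label{eq:Psi}
 \sum_{\ell'}\pi(\ell')\Psi(\ell,\ell')\ge G(\ell,\pi)\qquad\text{for every star }(\ell,\pi)\,.
\end{equation}

Every antisymmetric solution of \eqref{eq:Psi} has $G(\ell,\delta_{\ell'})\le\Psi(\ell,\ell')\le-G(\ell',\delta_\ell)$. So these solutions form a convex set that is compact under pointwise convergence. The translations $(e,z)\mapsto(e+x,z+x)$ preserve $G$, and hence act on this set. By the Markov--Kakutani theorem, we may choose $\Psi$ invariant under all of them. Finally, we set
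\[
 F_\eps(h,v,u)=\eps\,\Psi\big((0,-h/\eps),\,(v,u-h/\eps)\big)\,.
\]
Antisymmetry and invariance give \eqref{eq:anti}. The star with label $(0,-h/\eps)$ and random label $(V,U-h/\eps)$ has $\eps(e-s(\omega))=\rho$ and $\eps(z-s(\omega))=\rho-h$, so \eqref{eq:Psi} gives \eqref{eq:star}.
\end{proof}

\begin{lemma}\label{lem:odd}
For every $V$, $\aggr(-V)=-\aggr(V)$. In particular, the aggregate of two equally likely points is their midpoint.
\end{lemma}
\begin{proof}
Translating $V$ does not change $\aggr(V)+\aggr(-V)$, so we may assume that $\aggr(V)=\aggr(-V)=r$. We add \eqref{eq:star} for the pairs $(V,V)$ and $(-V,-V)$, both with $h=r/\eps$. The left-hand sides cancel by \eqref{eq:anti}. Hence $\|r\|^2\le\eps^2(K-1)\E\|V\|^2$, and $\eps\to0$ gives $r=0$.
\end{proof}

Lemma~\ref{lem:odd} determines the behavior of $\aggr$ along paths. We use paths to control the functions $F_\eps$ and pass to a limit.

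\begin{lemma}\label{lem:B}
There is a locally Lipschitz function $B:X^2\to\reals$ such that every $B(h,\cdot)$ is odd and balanced, and for all $h,v,x\in X$ and $\theta\ge0$,
\begin{align}
 B(h,v+\theta x)-B(h,v)&\ge\theta\Big(\|x\|^2-K\|x-h\|^2-K\max\{\|v\|,\|v+\theta x\|\}^2\Big),\label{eq:V}\\
 B(h+\theta x,v)-B(h,v)&\ge2\theta\Big(\|v\|^2-K\|x-v\|^2-K\max\{\|h\|,\|h+\theta x\|\}^2\Big).\label{eq:H}
\end{align}
\end{lemma}
\begin{proof}
We say that there is a \emph{step} from $\xi=(h,v,u)$ to $\xi'=(h',v',u')$ if $h'=h+\eps(v-u)$. Given a step, we apply \eqref{eq:star} at $h'$ to the pair that equals $(-v,-u)$ or $(v',u')$ with equal probability. By Lemma~\ref{lem:odd}, $\rho=(v'-v)/(2\eps)$. Using \eqref{eq:anti}, we obtain
\begin{equation}\label{eq:step}
 F_\eps(\xi')-F_\eps(\xi)\ge\eps\Big(2\|\rho\|^2+\|v\|^2+\|v'\|^2-2K\|\rho-h'\|^2-K\|u\|^2-K\|u'\|^2\Big)\,.
\end{equation}

Now let $\xi,\xi'$ be arbitrary triples in a fixed bounded set. Let $\Delta=\|h-h'\|+\|v-v'\|$ and $L=2+\lceil\Delta/\eps\rceil$. We join $\xi=(h_0,v_0,u_0)$ to $\xi'=(h_L,v_L,u_L)$ by $L$ steps. The points $v_0,\ldots,v_L$ are equally spaced on a segment, and so are $h_1,\ldots,h_L$, where $h_1=h+\eps(v-u)$. For $0<k<L$, we put $u_k=v_k-(h_{k+1}-h_k)/\eps$. Every step has $\|\rho\|\le1$ and $\|h_{k+1}-h_k\|/\eps\le1+\|v-u\|$. So the bracket in \eqref{eq:step} is at least $-c$, where $c$ depends only on $K$ and the bounded set. Summing over the steps and exchanging $\xi$ and $\xi'$, we get
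\[
 |F_\eps(\xi')-F_\eps(\xi)|\le c\big(\|h-h'\|+\|v-v'\|+3\eps\big)\,.
\]
Moreover, $F_\eps(0,0,0)=0$ by \eqref{eq:anti}. A diagonal argument on a countable dense set therefore gives a subsequence of the $F_\eps$ that converges uniformly on bounded sets. The limit is locally Lipschitz and does not depend on $u$. We call it $B(h,v)$.

By \eqref{eq:anti}, $B(h,\cdot)$ is odd. If $\aggr(V)=0$, then \eqref{eq:star} with $U=0$ gives $\E B(h,V)\ge0$. By Lemma~\ref{lem:odd}, the same holds for $-V$. Hence $\E B(h,V)=0$, and $B(h,\cdot)$ is balanced.

For \eqref{eq:V}, we sum \eqref{eq:step} along the triples $(h,\,v+2\eps kx,\,v+2\eps kx)$ with $0\le k\le\theta/(2\eps)$, for which $\rho=x$. For \eqref{eq:H}, we sum it along $(h+\eps kx,\,v,\,v-x)$ with $0\le k\le\theta/\eps$, for which $\rho=0$. In both cases we let $\eps\to0$.
\end{proof}

\begin{lemma}\label{lem:fq}
For every unit vector $q$ there is an odd, balanced and $4K$-Lipschitz function $f_q:X\to\reals$ with $f_q(v+\theta q)-f_q(v)\ge\theta$ for all $v\in X$ and $\theta\ge0$.
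\end{lemma}
\begin{proof}
Let $q'$ be a unit vector and $\lambda\ge1$. We apply \eqref{eq:V} with $h=\lambda q$, $x=\lambda q'$, and $\theta/\lambda$ in place of $\theta$:
\[
 \frac{B(\lambda q,v+\theta q')-B(\lambda q,v)}{\lambda}\ge\theta\Big(1-K\|q'-q\|^2-\frac{K\max\{\|v\|,\|v+\theta q'\|\}^2}{\lambda^2}\Big)\,.
\]
So the functions $B(\lambda q,\cdot)/\lambda$, which vanish at $0$, are uniformly Lipschitz on each bounded set. Any subsequential limit as $\lambda\to\infty$ has the required properties.
\end{proof}

Let $W$ be the vector space of all functions $X\to\reals$ that are odd, balanced, continuous and differentiable almost everywhere. It contains every $B(h,\cdot)$ and every $f_q$.

\begin{theorem}\label{thm:structure}
Let $\aggr$ be $K$-efficient. Then its stretch is at most $4K$, and there is an odd bijection $\psi:X\to X$ with the following properties.
\begin{enumerate}
\item[(i)] Both $\psi$ and $\psi^{-1}$ are $4K$-Lipschitz.
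\item[(ii)] For every $V$, $\aggr(V)$ is the unique solution $a$ of $\E\psi(V-a)=0$.
\item[(iii)] There is a point $b\in X$ at which every $f\in W$ is differentiable, and $f(v)=\ip{\nabla f(b)}{\psi(v)}$ for all $f\in W$ and $v\in X$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a=\aggr(V)$, let $a'\ne a$, and let $q=(a'-a)/\|a'-a\|$. By Lemma~\ref{lem:fq},
\begin{equation}\label{eq:residual}
 \|a'-a\|\le\E f_q(V-a)-\E f_q(V-a')=-\E f_q(V-a')\,.
\end{equation}
If $a'=\aggr(V')$, the right-hand side equals $\E[f_q(V'-a')-f_q(V-a')]\le4K\,\E\|V-V'\|$. This bounds the stretch.

Next, fix $b,v\in X$. For rational $\eta\in[0,1)$, let $y_\eta$ be the aggregate of $\frac{1-\eta}2(\delta_b+\delta_{-b})+\eta\delta_v$. We have $y_0=0$ by Lemma~\ref{lem:odd}, so $y_\eta=O(\eta)$ by the bound on the stretch. Let $\psi_b(v)$ be a cluster point of $y_\eta/\eta$ as $\eta\to0$. Every $f\in W$ is odd and balanced, and hence
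\[
 \eta f(v-y_\eta)=\tfrac{1-\eta}2\big(f(b+y_\eta)-f(b-y_\eta)\big)\,.
\]
Dividing by $\eta$ and passing to the limit, we get
\begin{equation}\label{eq:influence}
 f(v)=\ip{\nabla f(b)}{\psi_b(v)}\qquad\text{for every }f\in W\text{ that is differentiable at }b\,.
\end{equation}

Any $m+1$ functions in $W$ have a common point of differentiability. Some nontrivial linear combination of them has gradient $0$ there, and it vanishes identically by \eqref{eq:influence}. Hence $\dim W\le m$. We fix a point $b$ at which a basis of $W$ is differentiable, and put $\psi=\psi_b$. This proves (iii).

By Lemma~\ref{lem:fq}, $\ip{\nabla f_q(b)}{q}\ge1$ and $\|\nabla f_q(b)\|\le4K$. Therefore
\[
 \|y\|\le\sup_{q}\ip{\nabla f_q(b)}{y}\le4K\|y\|\qquad\text{for all }y\in X\,.
\]
For $y=\psi(v)-\psi(v')$, the middle term is $\sup_q(f_q(v)-f_q(v'))$, which lies between $\|v-v'\|$ and $4K\|v-v'\|$. So $\|v-v'\|/(4K)\le\|\psi(v)-\psi(v')\|\le4K\|v-v'\|$. The image of $\psi$ is thus closed, and it is open by invariance of domain. Hence $\psi$ is a bijection, and (i) holds.

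The functionals $\nabla f_q(b)$ separate points, so $\psi$ is odd and balanced because the $f_q$ are. Finally, if $\E\psi(V-a')=0$, then $\E f_q(V-a')=0$ for every $q$, and \eqref{eq:residual} rules out $a'\ne\aggr(V)$. This proves (ii).
\end{proof}

On the line, Theorem~\ref{thm:structure} has a converse.

\begin{proposition}\label{prop:line}
An admissible function on $X=\reals$ has $\POA(\aggr)<\infty$ if and only if there are $\kappa<\infty$ and an odd function $\psi$ with difference quotients in $[1,\kappa]$ such that $\E\psi(V-\aggr(V))=0$ for all $V$. In that case, $\POA(\aggr)\le9\kappa/8$.
\end{proposition}
\begin{proof}
Necessity follows from Theorem~\ref{thm:structure}, after multiplying the monotone function $\psi$ by a constant. Conversely, let $\vec e$ be an equilibrium with aggregates $a_i$. There are $\theta_i$ and $\theta_{ij}=\theta_{ji}$ in $[1,\kappa]$ with $\psi(e_j-e_i)=\theta_{ij}(e_j-e_i)$ and
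\[
 \sum_jw_{ij}\psi(e_j-e_i)=\sum_jw_{ij}\big(\psi(e_j-e_i)-\psi(e_j-a_i)\big)=\theta_i(a_i-e_i)\,.
\]
By \eqref{eq:equilibrium}, $\alpha\theta_i(e_i-s_i)=(1-\alpha)\sum_jw_{ij}\theta_{ij}(e_j-e_i)$. So $\vec e$ minimizes $2P+Q$ for $P=\alpha\sum_i\theta_i(z_i-s_i)^2$ and $Q=(1-\alpha)\sum_{i,j}w_{ij}\theta_{ij}(z_i-z_j)^2$. Since $\SUM\le P+Q\le\kappa\,\SUM$, Lemma~\ref{lem:potential} gives the bound.
\end{proof}

\section{Lower Bounds on the Price of Anarchy}
\label{sec:lower}

We now show that an efficient aggregation function constrains the norm. For a $K$-efficient function, we keep the notation $B$, $f_q$, $\psi$ and $b$ of Section~\ref{sec:structure}. Let $J(h)\in X^*$ be the gradient of $B(h,\cdot)$ at $b$. By Theorem~\ref{thm:structure}(iii),
\begin{equation}\label{eq:factor}
 B(h,v)=\ip{J(h)}{\psi(v)}\,.
\end{equation}

\begin{lemma}\label{lem:J}
If $\aggr$ is $K$-efficient, then $J$ is $32K^2$-Lipschitz and $\ip{J(h)}{h}\ge\|h\|^2-K\|b\|^2$ for all $h$. Moreover, there is a linear map $S:X\to X^*$ such that, for all $x,v\in X$,
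\begin{equation}\label{eq:S}
 \ip{Sv}{\psi(v)}\ge2\|v\|^2\qquad\text{and}\qquad|\ip{Sx}{\psi(v)}|\le8K\|x\|\,\|v\|\,.
\end{equation}
\end{lemma}
\begin{proof}
The bound on $\ip{J(h)}{h}$ follows from \eqref{eq:V} with $v=b$, $x=h$ and $\theta\to0$.

Let $h\ne h'$ have norm at most $R$, and let $v\ne0$. We apply \eqref{eq:H} from $h$ to $h'$ and from $h'$ to $h$, with $\|x\|=\|v\|$ and $\theta=\|h-h'\|/\|v\|$. This gives
\[
 |\ip{J(h)-J(h')}{\psi(v)}|\le\|h-h'\|\big(8K\|v\|+2KR^2/\|v\|\big)\,.
\]
For a unit vector $y$, take $v=\psi^{-1}(\lambda y)$, so that $\lambda/(4K)\le\|v\|\le4K\lambda$. Dividing by $\lambda$ and letting $\lambda\to\infty$ gives $|\ip{J(h)-J(h')}{y}|\le32K^2\|h-h'\|$.

Let $S$ be a cluster point of the derivatives of $J$ along a sequence of points of differentiability tending to $0$. By \eqref{eq:H}, $\ip{Sx}{\psi(v)}\ge2\|v\|^2-2K\|x-v\|^2$ for all $x,v$. Taking $x=v$ gives the first part of \eqref{eq:S}. Taking $\pm x$ with $\|x\|=\|v\|$ and using linearity in $x$ gives the second.
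\end{proof}

\begin{theorem}\label{thm:main}
For every finite-dimensional normed space $X$ and every admissible aggregation function,
\[
 \POA(\aggr)\ \ge\ \liminf_{\alpha\to0}\POA_\alpha(\aggr)\ \ge\ \max\Big\{\frac{T_2(X)}{6},\ \frac{C_2(X)^{1/2}}{4},\ \frac{D(X)^{1/3}}{5}\Big\}\,.
\]
\end{theorem}
\begin{proof}
We may assume that the lower limit is finite. Then $\aggr$ is $K$-efficient for every larger $K$. It suffices to show that $T_2(X)^2\le32K^2$ and $C_2(X)\le16K^2$, because \eqref{eq:kwapien} then gives $D(X)\le16\sqrt{32}\,K^3<(5K)^3$.

Fix a finite sequence $(x_k)$, and let $H=\sum_k\sigma_kx_k$ and $\Sigma=\sum_k\|x_k\|^2$. For a function $g$ of the signs, let $g^{k+}$ and $g^{k-}$ be obtained by setting $\sigma_k$ to $1$ and to $-1$. Then $\E[\sigma_kg]=\frac12\E[g^{k+}-g^{k-}]$.

For the type, we follow the classical argument for spaces with a Lipschitz duality map. By Lemma~\ref{lem:J},
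\[
 \E\|H\|^2-K\|b\|^2\le\E\ip{J(H)}{H}=\frac12\sum_k\E\ip{J(H^{k+})-J(H^{k-})}{x_k}\le32K^2\,\Sigma\,.
\]
Multiplying all $x_k$ by a factor tending to infinity removes the term $K\|b\|^2$. So $T_2(X)^2\le32K^2$.

For the cotype, we use the nonlinear sum $g=\psi^{-1}\big(\sum_k\sigma_k\psi(x_k)\big)$. It satisfies $\psi(g^{k+})-\psi(g^{k-})=2\psi(x_k)$. By Theorem~\ref{thm:structure}(iii), the same identity holds with any $f_q$ in place of $\psi$. Hence Lemma~\ref{lem:fq} gives
\[
 \|g^{k+}-g^{k-}\|\le\sup_q\big(f_q(g^{k+})-f_q(g^{k-})\big)=2\sup_qf_q(x_k)\le8K\|x_k\|\,.
\]
By \eqref{eq:S},
\[
 2\,\E\|g\|^2\le\E\ip{Sg}{\psi(g)}=\frac12\sum_k\E\ip{S(g^{k+}-g^{k-})}{\psi(x_k)}\le32K^2\,\Sigma\,.
\]
Using \eqref{eq:S} again, together with the independence of the signs and the Cauchy--Schwarz inequality,
\[
 2\Sigma\le\sum_k\ip{Sx_k}{\psi(x_k)}=\E\ip{SH}{\psi(g)}\le8K\big(\E\|H\|^2\big)^{1/2}\big(16K^2\,\Sigma\big)^{1/2}\,.
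\]
Thus $\Sigma^{1/2}\le16K^2(\E\|H\|^2)^{1/2}$, as required.
\end{proof}

For $\ell_p^m$, the coordinate vectors show that $T_2\ge m^{1/p-1/2}$ and $C_2\ge m^{1/2-1/p}$. So every admissible function has price of anarchy at least $m^{1/p-1/2}/6$ if $p<2$, and at least $m^{1/4-1/(2p)}/4$ if $p>2$.

Next, we determine when aggregation retains the exact value $9/8$. For a smooth norm, let $\nu:X\to X^*$ be the gradient of $\frac12\|\cdot\|^2$. It is continuous, and it satisfies $\ip{\nu(v)}{v}=\|v\|^2$ and $\nu(\lambda v)=\lambda\nu(v)$ for all real $\lambda$.

\begin{lemma}\label{lem:nu}
If the norm is smooth, $\aggr$ is $K$-efficient and $\nu$ is balanced, then $\nu=A\circ\psi$ for an invertible linear map $A:X\to X^*$. In particular, $\nu$ is bi-Lipschitz.
\end{lemma}
\begin{proof}
By Alexandrov's theorem, the coordinates of $\nu$ belong to $W$. So Theorem~\ref{thm:structure}(iii) gives a linear map $A$ with $\nu=A\circ\psi$. Since $\ip{\nu(v)}{v}>0$ for $v\ne0$, the values of $\nu$ span $X^*$. Hence $A$ is invertible.
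\end{proof}

\begin{theorem}\label{thm:exact}
For every smooth norm and every admissible function, $\POA(\aggr)\ge9/8$. Equality holds if and only if the norm is Euclidean and $\aggr$ is the mean.
\end{theorem}
\begin{proof}
We start with a version of the three-agent example of \cite{BKO15}. Let $\aggr(V)=0$, and write $V$ as a uniform element of a list $x_1,\ldots,x_n$. Take $\alpha=1/2$ and the complete bipartite network with $n$ agents on each side and weights $1/n$. The left agents prefer $0$, and the $k$-th right agent prefers $2x_k$. It is an equilibrium for them to play $0$ and $x_k$, respectively, and its social cost is $\frac{3n}2\E\|V\|^2$. If they play $y$ and $\frac23(x_k+y)$ instead, the social cost is
\begin{equation}\label{eq:bipartite}
 \tfrac n2\big(\|y\|^2+\tfrac23\,\E\|2V-y\|^2\big)\,.
\end{equation}
For $y=0$ and nonconstant $V$, the ratio is $9/8$. This proves the inequality. The mean in a Euclidean space attains equality by Proposition~\ref{prop:upper}.

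Now suppose that $\POA(\aggr)=9/8$. Then $y=0$ minimizes \eqref{eq:bipartite}, so $\E\nu(V)=0$. Thus $\nu$ is balanced. We apply the preceding results with $K=9/8$. By \eqref{eq:factor} and Lemmas~\ref{lem:J} and~\ref{lem:nu}, $B(h,v)=\ip{\nu(v)}{\varphi(h)}$ for a continuous map $\varphi:X\to X$. In particular, $B$ is homogeneous in $v$.

In \eqref{eq:V}, we replace $(v,\theta)$ by $(\lambda v,\lambda\theta)$, divide by $\lambda$ and let $\lambda\to0$. This gives
\[
 \ip{\nu(v+\theta x)-\nu(v)}{\varphi(h)}\ge\theta\big(\|x\|^2-\tfrac98\|x-h\|^2\big)\,.
\]
Taking $h=v=0$ and letting $x\to0$ in every direction shows that $\varphi(0)=0$. Taking $x=-3h$ and $\theta=t/3$, with $v+th$ in place of $v$, shows that
\begin{equation}\label{eq:upper}
 \ip{\nu(v+th)-\nu(v)}{\varphi(h)}\le3t\|h\|^2\qquad\text{for }t\ge0\,.
\end{equation}
In \eqref{eq:H}, we take $h=0$, replace $(v,x,\theta)$ by $(\lambda v,\lambda x,1/\lambda)$, divide by $\lambda$ and let $\lambda\to\infty$. This gives
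\begin{equation}\label{eq:lower}
 \ip{\nu(v)}{\varphi(x)}\ge2\|v\|^2-\tfrac94\|v-x\|^2\,.
\end{equation}

At $v=3x$, the right-hand side of \eqref{eq:lower} is $9\|x\|^2$, and the left-hand side is at most $9\|x\|^2$ by \eqref{eq:upper}. So equality holds there. Suppose that $\nu$ has derivative $N$ at $x$, and hence also at $3x$. The two sides of \eqref{eq:lower} then have the same gradient at $v=3x$, that is,
\[
 N^*\varphi(x)=4\nu(3x)-\tfrac92\nu(2x)=3\nu(x)\,.
\]
Differentiating $\ip{\nu(v)}{v}=\|v\|^2$ at $x$ gives $N^*x=\nu(x)$. As $\nu$ is bi-Lipschitz, $N$ is invertible, and so $\varphi(x)=3x$. This holds almost everywhere, and thus everywhere.

Now \eqref{eq:upper} yields $\ip{\nu(v+th)-\nu(v-th)}{h}\le2t\|h\|^2$. Integrating over $t\in[0,1]$, we get
\[
 \|v+h\|^2+\|v-h\|^2\le2\|v\|^2+2\|h\|^2\,.
\]
Applying this to the pair $v+h$, $v-h$ gives the reverse inequality. So the parallelogram law holds, and the norm is Euclidean. Then $\nu$ is linear, invertible and balanced, which means that $\aggr(V)=\E V$.
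\end{proof}

The exponent $2$ in the dissimilarity is also forced. Let $d(x,y)=\|x-y\|^p$ with $p>1$, and let $t=((1-\alpha)/\alpha)^{1/(p-1)}$. The best response $e_i$ on the segment from $a_i$ to $s_i$ is given by $s_i-e_i=t(e_i-a_i)$, which replaces \eqref{eq:equilibrium}.

\begin{proposition}\label{prop:powers}
If $d(x,y)=\|x-y\|^p$ with $p>1$ and $p\ne2$, then $\POA(\aggr)=\infty$ for every admissible function.
\end{proposition}
\begin{proof}
We use cycles with weights $1/2$. We specify a state $\vec e$ and choose the preferred strategies that make it an equilibrium. Up to the factor $1-\alpha$, the social cost is $t^{1-p}\sum_i\|z_i-s_i\|^p+\sum_{i,j}w_{ij}\|z_i-z_j\|^p$.

Suppose first that $r=\aggr(\frac12\delta_x+\frac12\delta_{-x})\ne0$ for some $x$. On a cycle with agents $-n<i\le n$, let $e_i=|i|x$ and $z_i=e_i-tr$. All but two agents have $s_i=z_i$. So $\SUM(\vec e)/\SUM(\vec z)$ tends to $1+t\|r\|^p/\|x\|^p$ as $n\to\infty$, and this is unbounded in $t$.

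Otherwise, two equally likely points are always aggregated to their midpoint. On a cycle of length $n$, let $e_i=\cos(2\pi i/n)\,x$ for a unit vector $x$. Then $a_i=(1-\gamma)e_i$, where $\gamma=1-\cos(2\pi/n)=\Theta(n^{-2})$. We choose $t=1/\gamma$, so that $\vec s=2\vec e$. Per agent, the equilibrium costs $\Theta(\gamma^{p-1}+\gamma^{p/2})$, the consensus on $0$ costs $\Theta(\gamma^{p-1})$, and the state $\vec s$ costs $\Theta(\gamma^{p/2})$. Since $p-1\ne p/2$, one of the two ratios tends to infinity with $n$.
\end{proof}

\section{Games with Fr\'echet Aggregation}
\label{sec:frechet}

We return to squared distances. The \emph{Fr\'echet mean} of a distribution minimizes the expected squared distance, and a \emph{Fr\'echet median} minimizes the expected distance. In normed spaces, both can fail in a fixed dimension, where the ordinary mean has bounded price of anarchy.

\begin{proposition}\label{prop:frechet}
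Every admissible selection of the Fr\'echet median on $\reals$ has infinite price of anarchy. So does the Fr\'echet mean on $\ell_p^2$ for $1<p<\infty$ and $p\ne2$.
\end{proposition}
\begin{proof}
Distributions on $\{0,1\}$ with masses close to $1/2$ show that the median has infinite stretch, so Theorem~\ref{thm:structure} applies. The Fr\'echet mean on $\ell_p^2$ is unique and admissible, and its first-order condition says that $\nu$ is balanced. As $t\to0^+$, we have $\nu(1,t)=(1+t^p)^{2/p-1}(1,t^{p-1})$, which is at distance $\Theta(t^{p-1})$ from $\nu(1,0)$. So $\nu$ is not bi-Lipschitz, and the claim follows from Lemma~\ref{lem:nu}.
\end{proof}

Efficient aggregation does not, however, need a linear structure. A \emph{Hadamard space} is a complete geodesic metric space, with distance written $|xy|$, in which every constant-speed geodesic $(x_t)_{t\in[0,1]}$ and every point $y$ satisfy
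\begin{equation}\label{eq:cat}
 |x_ty|^2\le(1-t)|x_0y|^2+t|x_1y|^2-t(1-t)|x_0x_1|^2\,.
\end{equation}
We use the following facts from \cite[Sections 2, 4 and 6]{Stu03}. Geodesics are unique, and the distance between two geodesics is a convex function of $t$. A random point $V$ has a unique Fr\'echet mean $a$, and this aggregation function has stretch at most $1$. Finally, for all points $x,y,x',y'$,
\begin{align}
 \E|aV|^2+|ay|^2&\le\E|yV|^2\,,\label{eq:variance}\\
 |xy'|^2+|yx'|^2&\le|xx'|^2+|yy'|^2+2\,|xy|\,|x'y'|\,.\label{eq:quadruple}
\end{align}

\begin{theorem}\label{thm:hadamard}
Consider a fully symmetric game whose strategies and preferred strategies lie in a Hadamard space, with $d(x,y)=|xy|^2$ and Fr\'echet mean aggregation. It has a unique pure Nash equilibrium $\vec e$, and every state $\vec z$ satisfies
\[
 \SUM(\vec e)\le\min\Big\{4,\ \tfrac98\big(1-\sqrt{\alpha/2}\,\big)^{-2}\Big\}\,\SUM(\vec z)\,.
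\]
\end{theorem}
\begin{proof}
The unique best response of agent $i$ is the point at fraction $\alpha$ of the geodesic from $a_i$ to $s_i$. So the simultaneous best response map is a $(1-\alpha)$-contraction for the maximum distance over agents, and it has a unique fixed point $\vec e$. Let $a_i$ be the aggregates at $\vec e$, and define $x,y,x',y'\ge0$ by
\[
 x^2=\sum_{i,j}w_{ij}|e_ie_j|^2,\quad y^2=\sum_i|s_ia_i|^2,\quad x'^2=\sum_{i,j}w_{ij}|z_iz_j|^2,\quad y'^2=\sum_i|s_iz_i|^2\,.
\]
Let $A=\sum_i|a_iz_i|^2$. We have
\begin{align}
 \sum_{i,j}w_{ij}|a_ie_j|^2+A&\le\sum_{i,j}w_{ij}|z_ie_j|^2\label{eq:h1}\\
 &\le xx'+\sum_i|e_iz_i|^2\label{eq:h2}\\
 &\le xx'+(1-\alpha)A+\alpha y'^2-\alpha(1-\alpha)y^2\,.\label{eq:h3}
\end{align}
Here \eqref{eq:h1} uses \eqref{eq:variance}. Inequality \eqref{eq:h2} uses \eqref{eq:quadruple} for $z_i,z_j,e_i,e_j$, the symmetry of the weights and the Cauchy--Schwarz inequality. Inequality \eqref{eq:h3} uses \eqref{eq:cat}.

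Since $|a_ie_i|=\alpha|s_ia_i|$, the triangle and Minkowski inequalities give $\sum_{i,j}w_{ij}|a_ie_j|^2\ge(x-\alpha y)^2$ and $A\ge(y-y')^2$. Substituting these bounds, we obtain
\[
 \Gamma:=x^2-2\alpha xy+2\alpha y^2\le xx'+2\alpha yy'\,.
\]
Put $P=\alpha(1-\alpha)y^2$. Then $\SUM(\vec e)=(1-\alpha)(x^2+P)$ and $\SUM(\vec z)=(1-\alpha)x'^2+\alpha y'^2$. We may assume that $\SUM(\vec e)>0$, and hence $\Gamma>0$. The Cauchy--Schwarz inequality gives $(1-\alpha)\Gamma^2\le(x^2+4P)\,\SUM(\vec z)$. Therefore
\[
 \frac{\SUM(\vec e)}{\SUM(\vec z)}\le\frac{(x^2+P)(x^2+4P)}{\Gamma^2}\,.
\]
The numerator is at most $(x^2+\frac52P)^2$, and $2\Gamma-x^2-\frac52P=(x-2\alpha y)^2+\frac32P\ge0$. This gives the bound $4$. By \eqref{eq:98}, the numerator is also at most $\frac98(x^2+2\alpha y^2)^2$. Since $2\alpha xy\le\sqrt{\alpha/2}\,(x^2+2\alpha y^2)$, the second bound follows.
\end{proof}

The Hadamard spaces among normed spaces are exactly the Euclidean ones, in agreement with Theorem~\ref{thm:main}. It would be interesting to know whether Theorem~\ref{thm:hadamard} has a similar converse among all geodesic spaces.

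\end{document}
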